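# MINIMIZING MOMENTS ON MANIFOLDS: TWO-VALUED VARIABLES AND HOLONOMY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k>1$ and let $M$ be a complete real analytic Riemannian manifold whose universal cover has no Euclidean factor. We find all Borel functions $L(t,x)$ such that, for every two-valued random point $X$, each minimizer of $E(d(t,X)^k)$ also minimizes $E(L(t,X))$. Off the cut locus, and up to a function of $x$, they are $k$-th powers of pseudometrics given by holonomy invariant seminorms. It follows that a complete, simply connected, analytic manifold has only the solutions $\alpha d^k+\beta(x)$, off the cut locus, exactly when it is not a line, a product, or a symmetric space of rank at least two.

---

The mean of a square integrable real random variable minimizes the expected squared error. Rubin's conjecture, proved in [1], says that the only functions of the error with this property are $\alpha x^2+\beta$ with $\alpha\ge0$. It is shown there that two-valued random variables suffice for this conclusion, and that the same is true with $x^2$ replaced by $|x|^k$, $k>1$, or by any even strictly convex function.

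In the plane two-valued variables no longer suffice, since the square of any norm passes the test. We ask what they determine on a Riemannian manifold, where the minimizers of the second moment are the Fréchet means. A manifold has no translations, so the unknown becomes a function $L(t,x)$ of two points, which we assume only to be Borel. Nevertheless, on most analytic manifolds the conclusion of [1] holds again. The exceptions are governed by the holonomy group.

Throughout, $M$ is a connected, complete, smooth Riemannian manifold of dimension $n\ge1$ with distance $d$, and $k>1$ is fixed. Let $X$ be a random point of $M$ with
$$P(X=a)=p,\qquad P(X=b)=q=1-p.$$
Constant variables are allowed. Denote by $\xi_k(X)$ the set of minimizers of $t\mapsto E(d(t,X)^k)$. A Borel function $L:M\times M\to\mathbb R$ is *admissible* if, for every such $X$, the function $t\mapsto E(L(t,X))$ attains its minimum at every point of $\xi_k(X)$.

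A continuous pseudometric $\rho$ on $M$ is *affine* if
$$\rho(\gamma(s),\gamma(s'))=|s-s'|\,\rho(\gamma(0),\gamma(1))$$
for every minimizing geodesic $\gamma:[0,1]\to M$. We start with an elementary source of admissible functions.

**Theorem 1.** *Let $\tau=q^{1/(k-1)}/(p^{1/(k-1)}+q^{1/(k-1)})$. Then $\xi_k(X)$ consists of the points $\gamma(\tau)$, where $\gamma:[0,1]\to M$ is a minimizing geodesic from $a$ to $b$. If $\rho$ is an affine pseudometric, then $\rho^k$ is admissible.*

**Proof.** We may assume $0<p<1$. Put $c_p=p\tau^k+q(1-\tau)^k$. For $A,B\ge0$ we have
$$pA^k+qB^k\ge c_p(A+B)^k,\tag{1}$$
with equality exactly when $A=\tau(A+B)$. The triangle inequality gives $E(\rho(t,X)^k)\ge c_p\rho(a,b)^k$, with equality at each $\gamma(\tau)$. For $\rho=d$ there are no other cases of equality. ∎

Let $\Omega$ be the set of pairs $(t,x)$ such that $x$ is not a cut point of $t$. It is open, symmetric and dense, and each of its sections has full measure. For $(t,x)\in\Omega$, let $\log_tx$ be the initial velocity of the unique minimizing geodesic $[0,1]\to M$ from $t$ to $x$. Our main result is the following converse of Theorem 1.

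**Theorem 2.** *Let $M$ be real analytic, and suppose that its universal cover has no Euclidean de Rham factor. A Borel function $L$ is admissible if and only if there are an affine pseudometric $\rho$ and a function $\beta$ such that*
$$L(t,x)\ge\rho(t,x)^k+\beta(x)\quad\text{on }M\times M,\quad\text{with equality on }\Omega.$$
*In this case $\rho(t,x)=\|\log_tx\|$ on $\Omega$, where $\|\cdot\|$ is a field of seminorms on the tangent spaces which is invariant under parallel transport.*

Call $M$ *rigid* if every admissible $L$ equals $\alpha\,d(t,x)^k+\beta(x)$ on $\Omega$, for some constant $\alpha\ge0$ and some function $\beta$.

**Theorem 3.** *(a) If $M$ is real analytic and its universal cover is not a line, a Riemannian product, or a symmetric space of rank at least two, then $M$ is rigid.*

*(b) The line, all Riemannian products, and all simply connected symmetric spaces of rank at least two are not rigid.*

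*(c) If $n\ge2$ and no sectional curvature of $M$ vanishes, then $M$ is rigid, whether or not it is analytic.*

For example, all spheres and hyperbolic spaces of dimension at least two, and all complete nonflat analytic surfaces, are rigid. The space of positive definite $3\times3$ matrices of determinant one is irreducible but not rigid. There $\|\log(t^{-1/2}xt^{-1/2})\|$ is an affine metric for every unitarily invariant norm [2].

For functions $F$ other than powers the geometry rarely matters, at least when $L$ is differentiable.

**Theorem 4.** *Let $n\ge2$. Let $F$ be even, strictly convex and $C^2$ on $(0,\infty)$. Suppose that on no interval $(0,\varepsilon)$ is $F'(\lambda)$ a constant multiple of a power of $\lambda$, $\sin c\lambda$ or $\sinh c\lambda$, where $c>0$. Let $L$ be continuous, and $C^2$ on $\Omega$ off the diagonal. If for every two-valued $X$ each minimizer of $E(F(d(t,X)))$ minimizes $E(L(t,X))$, then $L(t,x)=\alpha F(d(t,x))+\beta(x)$ with $\alpha\ge0$.*

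**Remark 1.** When all distributions are used as tests, the losses minimized by the Euclidean mean are, under mild regularity, the Bregman divergences (Savage [3], Banerjee, Guo and Wang [4]). The usual method is Osband's principle, a first order condition followed by the symmetry of second derivatives; see [5]. Step 1 below is a two-valued version of it. The closest result on a curved space that we know is due to Navas [6]. Using all distributions and differentiable losses, he shows that the squared distance is essentially the only loss for the Fréchet mean of the Fisher–Rao simplex, which has constant positive curvature.

**Remark 2.** The relation between affine pseudometrics, holonomy invariant seminorms and symmetric spaces of higher rank is due to Szabó [7], Ohta [8] and Lytchak [9]. The passage from Theorem 2 to Theorem 3(a),(b) follows their ideas. What is new is that an admissible function must be a power of such a pseudometric, although it is not assumed to be symmetric, homogeneous along geodesics, or continuous.

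**Remark 3.** Theorem 2 fails on the line, as the proof of Theorem 3(b) shows. We do not classify admissible functions in the presence of a Euclidean factor. Analyticity is used only in Step 3, and we do not know whether it can be dropped. Some exclusion beyond powers is needed in Theorem 4. On the hyperboloid model of hyperbolic space, $E(\cosh d(t,X))$ is minimized when $t$ is proportional to $E(X)$, and this $t$ also minimizes the expectation of $x_0(x_1/x_0-t_1/t_0)^2$.

Until the proof of Theorem 4, $L$ is admissible. Subtracting $L(x,x)$ and testing with constant variables, we may assume that
$$L(x,x)=0,\qquad L\ge0.$$
Write $\Omega^*$ for $\Omega$ without the diagonal. We first look at a single geodesic, in the manner of [3].

**Lemma 1.** *Identify a minimizing segment with an interval $[a,b]$ by arc length. Then $L(t,a)$ is nondecreasing in $t\in[a,b]$, and for $a<s<x\le b$,*
$$L(s,x)=\int_s^x\Big(\frac{x-t}{t-a}\Big)^{k-1}d_tL(t,a).\tag{2}$$

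**Proof.** Denote the integrand by $h(t)$, and let $a<t<t'\le x$. Use two variables with values $a,x$, one with $t\in\xi_k(X)$ and one with $t'\in\xi_k(X)$. They give
$$h(t')\,[L(t',a)-L(t,a)]\le L(t,x)-L(t',x)\le h(t)\,[L(t',a)-L(t,a)].$$
Since $h(t')<h(t)$, the bracket is nonnegative. Summing over finer and finer partitions of $[s,x]$ gives (2). ∎

**Corollary 1.** *With the same notation:*

*(i) for $a<s<x\le b$, $L(s,x)$ is nondecreasing in $x$ and is at most $\big(\frac{x-s}{s-a}\big)^{k-1}L(x,a)$;*

*(ii) if $L(t,a)=c(t-a)^k$ for a dense set of $t$, then $L(s,x)=c|x-s|^k$ for all $s\in(a,b)$ and $x\in[a,b]$.*

Part (i) is immediate from (2). In (ii), monotonicity extends the hypothesis to all $t\in(a,b)$, and (2) gives the assertion for $x>s$. In particular $L(t,b)=c(b-t)^k$ on $(a,b)$, so we may repeat the argument with the segment reversed.

**Lemma 2.** *$L$ is locally bounded on $\Omega^*$.*

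**Proof.** Fix $(t_0,x_0)\in\Omega^*$, a point $o\in M$ and a small $\delta>0$. For $(s,x)$ near $(t_0,x_0)$ put
$$a(s,x)=\exp_x((1+\delta)\log_xs),\qquad b(s,x)=\exp_x(-\delta\log_xs).$$
The points $a,s,x,b$ lie in this order on a minimizing segment, which $s$ divides in a fixed ratio. Corollary 1(i) and admissibility give
$$L(s,x)\le L(s,b)\le C\,(L(o,a)+L(o,b)).$$
On a small ball $B$ about $t_0$, the maps $s\mapsto a$ and $s\mapsto b$ are diffeomorphisms into a fixed compact set, and their Jacobians are bounded away from zero uniformly in $x$. Since $L(o,\cdot)$ is finite and measurable,
$$\operatorname{vol}\{s\in B:L(s,x)>c\}\to0\quad\text{as }c\to\infty,$$
uniformly for $x$ near $x_0$.

After shrinking $B$, the same holds with $a_0=a(t_0,x_0)$ in place of $x_0$. So there is a constant $c$ such that, for all $x$ near $x_0$ and $a$ near $a_0$, some $s$ satisfies both $L(s,x)\le c$ and $L(s,a)\le c$.

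Now let $(t,x)$ be near $(t_0,x_0)$ and take $a=a(t,x)$. The point $t$ divides the segment from $a$ to $x$ in a fixed ratio. Hence $pL(t,a)+qL(t,x)\le c$ with fixed $p,q>0$. ∎

We identify $\Omega$ with an open subset of the tangent bundle $TM$ by $(t,x)\mapsto v=\log_tx$, and write $\ell(v)=L(t,x)$. Let $g_r$ be the geodesic flow on $TM$. The next lemma allows us to neglect null sets.

**Lemma 3.** *Let $N$ be a continuous function on $TM$ with $N(\lambda v)=|\lambda|^kN(v)$ and $N\circ g_r=N$ for all real $\lambda,r$. If $\ell=N$ almost everywhere on $\Omega$, then $\ell=N$ everywhere on $\Omega$.*

**Proof.** Write $N(t,x)=N(\log_tx)$, and note that $N\ge0$. Call a minimizing segment *good* if $L(s,x)=N(s,x)$ whenever $x$ lies on it and $s$ lies in its interior. Let $G$ be the set of $a$ such that $L(\cdot,a)=N(\cdot,a)$ almost everywhere. By Fubini's theorem $G$ has full measure. If $a\in G$, then polar coordinates and Corollary 1(ii) show that $[a,b]$ is good for almost every $b$.

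We claim that $[a,b]$ is good whenever $a,b\in G$ and $(a,b)\in\Omega^*$. Fix $p\in(0,1)$, let $\xi$ be the corresponding minimizer, and put
$$\mu(a,b)=pL(\xi,a)+qL(\xi,b),\qquad \mu_0(a,b)=pN(\xi,a)+qN(\xi,b)=c_pN(a,b).$$
For almost every $t$ we have $\mu(a,b)\le pN(t,a)+qN(t,b)$. Letting $t\to\xi$ gives $\mu(a,b)\le\mu_0(a,b)$.

For $a'$ near $a$ let $b'=\exp_\xi(-\frac{1-\tau}{\tau}\log_\xi a')$. Then $\xi$ is also the minimizer for the pair $(a',b')$. Regrouping four terms, we obtain
$$\mu(a,b)+\mu(a',b')\ge\mu(a,b')+\mu(a',b).$$
For almost every $a'$, both $a'$ and $b'$ are in $G$, and $[a,b']$ and $[a',b]$ are good. Thus
$$\mu(a,b)\ge\mu_0(a,b')+\mu_0(a',b)-\mu_0(a',b').$$
Letting $a'\to a$ shows that $\mu(a,b)=\mu_0(a,b)$. This holds for every $p$.

Keep $\xi$ fixed. The affine functions
$$p'\mapsto p'L(\xi,a)+(1-p')L(\xi,b),\qquad p'\mapsto p'N(\xi,a)+(1-p')N(\xi,b)$$
both lie above the differentiable function $p'\mapsto c_{p'}N(a,b)$ and touch it at $p$. They are therefore equal. So $L(\xi,a)=N(\xi,a)$ at every interior point $\xi$, and Corollary 1(ii) proves the claim.

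Now let $a$ be any point of $M$. On almost every geodesic through $a$, almost every point is in $G$. Applying the claim to such points on opposite sides of $a$, we find that $a\in G$. Hence $G=M$. Finally, the segment joining a pair in $\Omega^*$ can be prolonged slightly at both ends, and the longer segment is good. ∎

We will need two classical facts about holonomy. Rolling $M$ without slipping or twisting along a curve identifies the tangent spaces at its ends by a Euclidean motion. This is the parallel transport of Cartan's *affine connection*: a vector field $v$ along a curve $c$ is parallel for it when its covariant derivative is $-c'$. Contractible loops at $t$ give the *restricted affine holonomy group*, a group of motions of $T_tM$.

**(A)** For a real analytic connection, the Lie algebra of the restricted holonomy group at any point is spanned by the values there of the curvature and its successive covariant derivatives [10, Ch. II, §10].

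**(B)** If a complete Riemannian manifold of dimension at least two has irreducible restricted linear holonomy, then its restricted affine holonomy group contains all translations [10, Ch. IV, §7].

By de Rham's theorem, the conclusion of (B) holds whenever the universal cover has no Euclidean factor.

**Proof of Theorem 2.** Sufficiency follows from Theorem 1, since $(t,x)\in\Omega$ whenever $t\in\xi_k(X)$ and $P(X=x)>0$.

For necessity, Lemma 2 lets us regard $\ell$ as a distribution on $\Omega^*$. Distributions will only be differentiated, multiplied by smooth functions, and composed with smooth families of diffeomorphisms. The last operation gives smooth families of distributions, to which the chain rule and Taylor's formula apply.

For $y\in T_tM$, let $\partial_y$ denote differentiation along the fibre of $TM$. Let $\nabla_y$ denote covariant differentiation as $t$ moves in the direction $y$ and $v$ is carried by Levi-Civita parallel transport. Let $H(v)$ be the Hessian at $t$ of $\frac12d(\cdot,x)^2$, where $x=\exp_tv$. It is smooth on $\Omega$ and symmetric, and it satisfies $H(v)v=v$ and $H(\lambda v)=I+O(\lambda^2)$. We will compare the two derivatives
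$$D_y=\nabla_y-\partial_{H(v)y},\qquad A_y=\nabla_y-\partial_y .$$
The first moves $t$ and keeps $x$ fixed. The second moves $t$ and transports $v$ by the affine connection.

There are four steps:

1) the gradient of $L$ in $t$ is homogeneous in $v$ and extends to a parallel Jacobi field;

2) $A_y\ell=D_y\ell$;

3) $\ell$ is homogeneous and invariant under parallel transport, as a distribution;

4) $\ell$ comes from an affine pseudometric.

**Step 1).** Define a vector valued distribution $\Phi$ on $\Omega^*$ by $D_y\ell=-\langle\Phi,y\rangle$. Let $v$ range over a compact subset of $\Omega^*$, and let $\lambda>0$ be small. Then $t\in\xi_k(X)$ if $X$ takes the values $\exp_tv$ and $\exp_t(-\lambda v)$ with probabilities in the ratio $\lambda^{k-1}:1$.

Let $\Theta_\varepsilon$ be the flow of $D_y$, where $y$ is a vector field on $M$. For each test function $\chi\ge0$, the smooth function
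$$\varepsilon\mapsto\int\chi(v)\,\big[\lambda^{k-1}\ell(\Theta_\varepsilon v)+\ell(\Theta_\varepsilon(-\lambda v))\big]\,dv$$
has a minimum at $0$. Hence $\Phi(-\lambda v)=-\lambda^{k-1}\Phi(v)$. Applying this twice, we see that $\Phi$ extends to all nonzero vectors as an odd distribution, positively homogeneous of degree $k-1$.

Put $Ky=\partial_y\Phi$, so that $Kv=(k-1)\Phi$. Since $[D_y,D_z]=D_{[y,z]}$, the form $\langle\nabla_y\Phi-KH(v)y,z\rangle$ is symmetric in $y,z$. Replacing $v$ by $\lambda v$ and using homogeneity, we find that
$$\lambda\langle\nabla_y\Phi,z\rangle-\langle KH(\lambda v)y,z\rangle$$
is symmetric for real $\lambda\ne0$, wherever $\lambda v\in\Omega^*$.

Expand at $\lambda=0$. The constant term shows that $K$ is symmetric, and the linear term gives
$$\langle\nabla_y\Phi,z\rangle=\langle\nabla_z\Phi,y\rangle.\tag{3}$$
It follows that $KH(\lambda v)$ is symmetric, so $K$ commutes with $H(\lambda v)$. Applying both products to $v$ yields $H(\lambda v)\Phi=\Phi$.

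Identify the tangent spaces along $\gamma(r)=\exp_t(rv)$ by parallel transport. Let $R_r$ be the symmetric operator in the Jacobi equation $J''+R_rJ=0$. Let $C,S$ be the matrix solutions with $C(0)=S'(0)=I$ and $C'(0)=S(0)=0$. Then $H(\lambda v)=\lambda S(\lambda)^{-1}C(\lambda)$, and so
$$\lambda C(\lambda)\Phi=S(\lambda)\Phi .$$
Differentiating twice in $\lambda$ and using this identity gives $C'(\lambda)\Phi=0$. Thus $C(\lambda)\Phi=\Phi$, and
$$R_\lambda\Phi=0\qquad\text{wherever }\lambda v\in\Omega .\tag{4}$$

Finally put $w=\langle\Phi,v\rangle$. It is even and homogeneous of degree $k$. The symmetry of $K$ and (3) give
$$\partial_yw=k\langle\Phi,y\rangle,\qquad \nabla_yw=\langle\nabla_v\Phi,y\rangle.\tag{5}$$

**Step 2).** The pair $(\gamma(r),x)$ corresponds to the vector $(1-r)g_rv$. By the definition of $\Phi$,
$$\frac{d}{dr}\,\ell((1-r)g_rv)=-(1-r)^{k-1}w(g_rv),\qquad 0\le r<1 .$$
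By Corollary 1(i) and Lemma 2, $L(\gamma(r),x)\to0$ locally uniformly on $\Omega^*$ as $r\to1$. Therefore
$$\ell=\int_0^1(1-r)^{k-1}\,w\circ g_r\,dr .\tag{6}$$
(For $k=2$, integrals of this type define the canonical divergences of Ay and Amari [11]. For $k=2$ in flat space, (5) is Shen's equation of dual flatness [12].)

Let $\Phi_r=\Phi\circ g_r$, transported back to $t$. Let $J$ be the Jacobi field with $J(0)=y$ and $J'(0)=-y$. The differential of $g_r$ carries $A_y$ to $\nabla_{J(r)}+\partial_{J'(r)}$. By (5), (6) and an integration by parts,
$$
\begin{aligned}
A_y\ell&=\int_0^1(1-r)^{k-1}\Big(\big\langle\tfrac{d}{dr}\Phi_r,J\big\rangle+k\langle\Phi_r,J'\rangle\Big)\,dr\\
&=-\langle\Phi,y\rangle+(k-1)\int_0^1(1-r)^{k-2}\,\langle\Phi_r,\;J+(1-r)J'\rangle\,dr .
\end{aligned}
$$
Since $J(0)+J'(0)=0$,
$$J(r)+(1-r)J'(r)=-\int_0^r(1-s)R_sJ(s)\,ds .$$
Equation (4), applied at $g_rv$ with $\lambda=s-r$, says that $R_s\Phi_r=0$. As $R_s$ is symmetric, the last integral in the formula for $A_y\ell$ vanishes. We have proved that
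$$A_y\ell=-\langle\Phi,y\rangle.\tag{7}$$

**Step 3).** We work over a small open set $U\subset M$. Let $\mathcal H$ be the space of finite sums of positively homogeneous distributions of degrees $k-1,k-2,k-3,\dots$, restricted to $\Omega^*$.

Consider the vector fields on $TU$ of the form $\nabla_y+\partial_{Bv+z}$, where the vectors $y,z$ and the operator $B$ depend smoothly on $t$. They form a Lie algebra, and each of them maps $\mathcal H$ into itself. Let $\mathcal V$ consist of those fields $V$ of this form for which $V\ell\in\mathcal H$. Then $\mathcal V$ is closed under sums, under brackets, and under multiplication by smooth functions of $t$. By (7) it contains every $A_y$.

The field $[A_y,A_z]-A_{[y,z]}$ is tangent to the fibres. Up to sign it is the curvature of the affine connection, acting as an infinitesimal motion of each tangent space. Further brackets with the fields $A_y$ give its covariant derivatives. All these fields are in $\mathcal V$, and by (A) they span the affine holonomy algebra on each fibre.

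That algebra has constant dimension. So, after shrinking $U$, finitely many of these fields form a basis of it on every fibre. By (B) it contains all translations. Hence $\partial_y\in\mathcal V$, that is,
$$\partial_y\ell\in\mathcal H\quad\text{for every vector field }y\text{ on }U.\tag{8}$$

On the other hand, (6) gives, as $\lambda\downarrow0$,
$$\ell(\lambda v)=\lambda^k\int_0^1(1-r)^{k-1}w(g_{\lambda r}v)\,dr=\frac{\lambda^k}{k}\,w+\frac{\lambda^{k+1}}{k(k+1)}\,\nabla_vw+O(\lambda^{k+2})$$
in the sense of distributions. Apply $\partial_y$. By (8), the left side becomes a finite combination of $\lambda^k,\lambda^{k-1},\dots$ with distributions as coefficients. So the coefficient of $\lambda^{k+1}$ on the right must vanish. By (5),
$$0=\partial_y(\nabla_vw)=\nabla_yw+k\langle\nabla_v\Phi,y\rangle=(k+1)\nabla_yw .$$
Thus $\nabla_yw=0$ for all $y$. In particular $w\circ g_r=w$, and (6) becomes $\ell=N$, where $N=w/k$.

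**Step 4).** By Lemma 2 and homogeneity, $N$ is a nonnegative, locally bounded function on $TM$, defined almost everywhere. We show that it has a continuous version.

For a vector field $y$ put $s=\exp_t(\varepsilon y)$ and
$$T^\pm_\varepsilon v=\varepsilon^{-1}\log_s\exp_t(\pm\varepsilon v).$$
As $\varepsilon\to0$, these maps converge on compact sets, with all derivatives, to the diffeomorphisms $v\mapsto\pm v-y$. Admissibility with $p=\frac12$ gives $N(T_\varepsilon^+v)+N(T_\varepsilon^-v)\ge2N(v)$ almost everywhere on a given compact set, for small $\varepsilon$. Passing to the limit and using that $N$ is even,
$$N(v-y)+N(v+y)\ge2N(v)\quad\text{almost everywhere}.$$

In a local trivialization of $TM$, the mollifications of $N$ are therefore convex in $v$. They are also locally uniformly bounded, so the derivatives $\partial_yN$ are locally bounded. Since $\nabla_yN=0$, the function $N$ has a locally Lipschitz version off the zero section. We extend it continuously by $N(0)=0$.

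This version is invariant under parallel transport. It is also convex, even and homogeneous of degree $k$ on each fibre. Thus $\|v\|=N(v)^{1/k}$ is a parallel field of seminorms. By Lemma 3, $\ell(v)=\|v\|^k$ at every point of $\Omega$.

Let $v$ be the initial velocity of any minimizing geodesic $[0,1]\to M$ from $a$ to $b$. Its interior points are not cut points of $a$ or $b$, so for $0<p<1$,
$$\min_tE(L(t,X))=c_p\|v\|^k .$$
Hence $\rho(a,b)=\|v\|$ does not depend on the geodesic chosen. The function $\rho$ is symmetric and grows linearly along minimizing geodesics. It is continuous, because limits of minimizing geodesics are minimizing. Admissibility gives
$$c_p\,\rho(a,b)^k\le p\,\rho(t,a)^k+q\,\rho(t,b)^k$$
for $t$ outside the cut loci of $a$ and $b$, and then for all $t$ by continuity.

Given $A>\rho(t,a)$ and $B>\rho(t,b)$, choose $p$ with $\tau=A/(A+B)$. The case of equality in (1) yields $\rho(a,b)\le A+B$. So $\rho$ is an affine pseudometric, and $L=\rho^k$ on $\Omega$. Finally, the monotonicity in Lemma 1 gives $L(b,a)\ge\rho(b,a)^k$ for every pair. ∎

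**Proof of Theorem 3.** (a) The restricted holonomy group is irreducible and $n\ge2$, so Theorem 2 applies. By the theorem of Berger and Simons [13], an irreducible restricted holonomy group is transitive on the unit sphere unless the manifold is locally symmetric of rank at least two. Hence the parallel seminorm is a constant multiple of the Riemannian norm.

(b) On the line take
$$L(t,x)=\Big|\int_t^x|x-s|^{k-1}e^s\,ds\Big| .$$
The derivative of $E(L(t,X))$ is $e^t/k$ times that of $E(|X-t|^k)$, so $L$ is admissible. It is not symmetric. On a product take $\rho^k$, where $\rho$ is the distance between first coordinates.

It remains to consider an irreducible, simply connected symmetric space of rank at least two. Its holonomy group is compact, and the orbits in the unit sphere have positive codimension. So the sphere carries a nonconstant, smooth, even, invariant function $u$. For small $\varepsilon>0$, parallel transport of the norm
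$$\|v\|=|v|\,\big(1+\varepsilon u(v/|v|)\big)$$
defines a complete, smooth, strongly convex Finsler metric. It has the same parametrized geodesics as $M$ [7]. Let $\rho$ be its distance.

A $\rho$-shortest geodesic has no interior point conjugate to its origin. In a simply connected symmetric space cut points are first conjugate points [14], so this geodesic is also $d$-minimizing. Hence $\rho(t,x)=\|\log_tx\|$ on $\Omega$. By continuity $\rho$ is affine, and it is not a multiple of $d$. Theorem 1 now applies.

(c) Steps 1 and 2 hold for every smooth metric. The hypothesis makes $R_0$ invertible on $v^\perp$, so (4) shows that $\Phi$ is a multiple of $v$. By (5) and homogeneity, $w=c(t)|v|^k$ and $\Phi=c(t)|v|^{k-2}v$ for a distribution $c$ on $M$. Now (3) says that $\operatorname{grad}c$ is parallel to every $v$. Since $n\ge2$, $c$ is constant. Formula (6) and Lemma 3 finish the proof. ∎

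**Proof of Theorem 4.** Put $f=F'$ and define $\Phi$ as in Step 1; it is now of class $C^1$. Let $e\in T_tM$ be a unit vector, let $\lambda>0$ with $\lambda e\in\Omega$, and let $\lambda'>0$ be small. By convexity and the triangle inequality, $t$ minimizes $E(F(d(\cdot,X)))$ if $X$ takes the values $\exp_t(\lambda e)$ and $\exp_t(-\lambda'e)$ with probabilities in the ratio $f(\lambda'):f(\lambda)$. The first order condition gives
$$\Phi(\lambda e)=f(\lambda)\Psi(e),$$
where $\Psi$ is odd and $C^1$ on the unit sphere bundle.

Define $Y,Z,W\in e^\perp$ by requiring, for $y\perp e$,
$$\langle Y,y\rangle=\langle\Psi,y\rangle,\qquad \langle Z,y\rangle=\langle\partial_y\Psi,e\rangle,\qquad\langle W,y\rangle=\langle\nabla_e\Psi,y\rangle-\langle\nabla_y\Psi,e\rangle .$$
The symmetry of $\langle\nabla_y\Phi-\partial_{Hy}\Phi,z\rangle$, used with $z=e$, becomes
$$\frac{\lambda f'(\lambda)}{f(\lambda)}\,Y=H(\lambda e)Z+\lambda W .\tag{9}$$
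When $e$ is replaced by $-e$, the vectors $Y,Z$ change sign and $W$ does not. Adding the two versions of (9) gives $2\lambda W=O(\lambda^2)$. Hence $W=0$.

Suppose that $Y(e)\ne0$ for some $e$. By (9), the limit $\kappa=\lim_{\lambda\downarrow0}\lambda f'(\lambda)/f(\lambda)$ exists, and $Z=\kappa Y$ everywhere. If $\kappa=0$, then (9) makes $f'$ vanish near $0$, contrary to strict convexity. So we may put $\theta=f'/(\kappa f)$.

Wherever $Y\ne0$, equation (9) says that $Y$ is an eigenvector, with eigenvalue $\theta(\lambda)$, of the Hessian $Q$ of the distance from $x=\exp_t(\lambda e)$. In particular $\theta$ is smooth for small $\lambda>0$. Move $t$ towards $x$ with unit speed. Then $Q$ satisfies the Riccati equation $Q'=Q^2+R$. Differentiating the eigenvalue equation and taking the inner product with $Y$, we get
$$\theta'(\lambda)+\theta(\lambda)^2+\sigma=0,$$
where $\sigma$ is the sectional curvature of the plane spanned by $e$ and $Y(e)$. This number does not depend on $\lambda$. Since $\lambda\theta(\lambda)\to1$, near $0$ the function $\theta$ is $1/\lambda$, $c\cot c\lambda$ or $c\coth c\lambda$. Integrating $f'/f=\kappa\theta$ puts $f$ in one of the excluded forms.

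Thus $Y\equiv0$, and (9) gives $Z\equiv0$. Write $\Psi(e)=\alpha(e)e$. Since $n\ge2$, the equation $Z=0$ shows that $\alpha$ depends only on $t$, and $W=0$ then shows that it is constant. So $L(t,x)-\alpha F(d(t,x))$ has zero gradient in $t$ on $\Omega^*$. By continuity along a minimizing geodesic from $t$ to $x$, it depends only on $x$. Testing with a constant variable shows that $\alpha\ge0$. ∎
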